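\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\sS}{\mathsf S}
\newcommand{\sT}{\mathsf T}
\newcommand{\sQ}{\mathsf Q}
\begin{document}

\title{Stable Sufficient Algebras for Approximate Conditional Double Markovity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hayashi and Zhao showed that the regions $BD$ and $CD$ carry a common sufficient algebra when a finite-dimensional state satisfies $I(A;C\mid BD)=I(A;B\mid CD)=0$. They left the approximate case open. We treat the case where both quantities are at most $\epsilon\le1$. We construct one direct sum of matrix algebras, each of size at most $\dim D$, with exact unital $*$-representations on $BD$ and on $CD$. The representations agree on the state up to $\kappa\epsilon^\gamma$, and each image is the range of a conditional expectation that preserves the state up to the same error. The positive constants $\kappa$ and $\gamma$, which we do not compute, depend only on $\dim A$ and $\dim D$. They do not depend on $\dim B$, $\dim C$, or the spectrum of the state.

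At $\epsilon=0$ this recovers the common algebra of Hayashi and Zhao, and it shows that the dimension condition in their representation theorem always holds. The approximate result cannot be reduced to the exact one by perturbing the state. For a qubit $A$ and a qutrit $D$, we give states with $\epsilon\to0$ that stay a constant distance from every finite-dimensional exactly double Markov state. For one-dimensional $D$ and fixed $\dim A$, a nearby exact state does exist, uniformly in $B$ and $C$.
\end{abstract}

\section{Introduction}
\subsection{Exact and approximate double Markovity}
Suppose finite-valued random variables satisfy $I(A;C\mid BD)=I(A;B\mid CD)=0$. Then observers of $BD$ and of $CD$ assign the same posterior law to $A$, and this law is a sufficient statistic known to both. This is the double Markov lemma \cite[Problem~16.25]{CK}. Hayashi and Zhao proved quantum versions, first for trivial $D$ or full-rank states \cite{HZ1}, and then for all finite-dimensional states \cite{HZ2}.

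In the general quantum case the common statistic becomes an algebra. Theorem~1 of \cite{HZ2} identifies the minimal sufficient algebras on $BD$, $CD$ and $BCD$ with a single algebra $\cM_{\rm com}$. Theorem~2 of \cite{HZ2} shows that $\cM_{\rm com}$ can be moved isometrically onto $D$ and a classical register if and only if its Koashi--Imoto blocks \cite{KI} have size at most $\dim D$.

These results need exact equalities. The discussion in \cite{HZ2} notes that an approximate version must control both the algebra and its realizations on the two regions. We give such a version under the hypothesis
\begin{equation}\label{eq:hyp}
 I(A;C\mid BD)_\rho\le\epsilon,\qquad I(A;B\mid CD)_\rho\le\epsilon .
\end{equation}
The minimal sufficient algebras cannot be used for this purpose, since an arbitrarily small perturbation can turn them into the full matrix algebras of the regions. Passing to a nearby state with $\epsilon=0$ also fails, as Section~\ref{sec:counter} shows.

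\subsection{Stable sufficient algebras}
Theorem~\ref{thm:main} constructs an algebra with blocks of size at most $\dim D$, together with exact representations on $BD$ and $CD$. No ancilla is added. The representations nearly agree on the state, and both are nearly sufficient. The error is $\kappa\epsilon^\gamma$, where $\kappa$ and $\gamma$ depend only on $\dim A$ and $\dim D$. The theorem has the following consequences.
\begin{itemize}
\item For $\epsilon=0$, the blocks of $\cM_{\rm com}$ always fit in $D$. Hence the isometry in \cite[Theorem~2]{HZ2} always exists (Proposition~\ref{prop:exact}).
\item For $0<\epsilon\le1$, either region can be compressed to a system of dimension $\dim D$ and a classical label with at most $\kappa/\epsilon$ values. The state is recovered with error $\kappa\epsilon^\gamma$ (Section~\ref{sec:exact}).
\item For one-dimensional $D$, the state is close to an exactly double Markov state, uniformly in $B$ and $C$ (Proposition~\ref{prop:tri}). This is false for a qutrit $D$ (Proposition~\ref{prop:counter}).
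\end{itemize}

Several earlier stability results are related. Fawzi and Renner \cite{FR} obtain recovery channels from \eqref{eq:hyp}, but approximate recovery does not generally give the structure of an exact Markov chain \cite{ILW}. Salzmann, Bergh and Datta \cite{SBD} obtain nearby Markov chains by compactness, with a modulus that depends on the total dimension. Kitaev \cite{Kit} extracts an algebra from a channel that is almost idempotent in diamond norm, whereas \eqref{eq:hyp} concerns a single state. Wolff et al.\ \cite{WCDHW} show that a bound on $\dim A$ alone does not make the correlated system compressible. They also show that compression is possible when the exact Koashi--Imoto blocks are bounded. Here we derive bounded approximate blocks from \eqref{eq:hyp}.

The proof associates a finitely correlated state \cite{FNW} with the conditional states. An entropy inequality bounds the approximate rank of this state, which reduces the problem to a direct sum of small blocks. We then group the blocks in a way that both recovery channels respect.

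We borrow several techniques. Lemma~\ref{lem:reverse} is a quantitative form of Petz's relative modular operator argument \cite{Petz}, in the spirit of \cite{CV}. Lemma~\ref{lem:rank} adapts the standard entropic proof of the quantum Singleton bound of \cite{KL}. Conditioning on measured outputs follows \cite{BPH}. Partitions with a random radius are standard in metric geometry \cite{CKR}. The counterexample uses embezzlement \cite{vDH}.

Section~\ref{sec:prelim} introduces families and their transition operators. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:app} contains the applications and the counterexample.

All spaces are finite-dimensional, and entropies are in bits. We put $Y=BCD$, $d_A=\dim\cH_A$ and $d=\dim\cH_D$. For $R=BD$ or $CD$, the remaining factor of $Y$ is $Z$. Identity tensor factors are often omitted. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. \emph{The constants in $\lesssim$ and $O(\cdot)$, and the exponents $\gamma,\gamma_i,\theta\in(0,1]$, depend only on $d_A$ and $d$.}

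\section{Preliminaries}\label{sec:prelim}
\subsection{Standard estimates}
Besides strong subadditivity and Pinsker's inequality, we use the following results.

\emph{Recovery} \cite{FR}. If $I(A;Z\mid R)_\rho\le\epsilon$, then some channel $\mathcal R:R\to RZ$ satisfies $\|(\id\otimes\mathcal R)(\rho_{AR})-\rho_{ARZ}\|_1\le2\sqrt\epsilon$.

\emph{Continuity} \cite{Win}. If $\frac12\|\rho_{XR}-\rho'_{XR}\|_1\le t\le1$, then
\begin{equation}\label{eq:AFW}
 |S(X|R)_\rho-S(X|R)_{\rho'}|\le2t\log\dim\cH_X+\varphi(t),
 \qquad \varphi(t):=(1+t)\log(1+t)-t\log t .
\end{equation}

\emph{The \L ojasiewicz inequality} \cite[Corollary~2.6.7]{BCR}. Let $f$ and $g$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose $g$ vanishes wherever $f$ does. Then $|g|\le c|f|^\theta$ for some $c>0$ and $\theta\in(0,1]$. We apply this only to sets and functions determined by $d_A$ and $d$.

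\emph{Square roots.} For $x,y\ge0$, the Powers--St\o rmer inequality \cite{PS} is
\begin{equation}\label{eq:PS}
 \|x^{1/2}-y^{1/2}\|_2^2\le\|x-y\|_1 .
\end{equation}
For arbitrary operators, H\"older's inequality gives
\begin{equation}\label{eq:holder}
 \|xx^*-yy^*\|_1\le(\|x\|_2+\|y\|_2)\|x-y\|_2 .
\end{equation}
In particular, $\|x-QxQ\|_1\le2\sqrt{\Tr(I-Q)x}$ when $Q$ is a projection, $x\ge0$ and $\Tr x\le1$.

Finally, let $\cH=\bigoplus_jL_j\otimes E_j$, with block projections $\Pi_j$. The conditional expectations $\mathbb E$ onto $\bigoplus_j\cL(L_j)\otimes I_{E_j}$ are the maps whose trace adjoints have the form
\begin{equation}\label{eq:CE}
 \mathbb E^*(y)=\bigoplus_j\Tr_{E_j}(\Pi_jy\Pi_j)\otimes\tau_j
\end{equation}
for states $\tau_j$ on $E_j$.

\subsection{Families of conditional states}
Put $m=d_A^2$ and $N=d^2$. A \emph{family} on $\cH$ is a tuple $\sS=(\rho_0,\dots,\rho_m)$ of positive semidefinite operators such that $\sigma:=\sum_a\rho_a$ is a state and $\rho_0=\sigma/2$. We call $\sigma$ the reference state, and we call $\sS$ \emph{faithful} if $\sigma>0$. The families on $\mathbb C^n$ form a compact semialgebraic set $\mathcal X_n$.

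Channels act on families termwise and contract the distance $\|\sS-\sS'\|:=\sum_a\|\rho_a-\rho'_a\|_1$. Two families, possibly on different spaces, are \emph{$\eta$-equivalent} if there are channels $\mathcal T$ and $\mathcal R$ with
\begin{equation}\label{eq:equiv}
 \|\mathcal T\sS-\sS'\|\le\eta,\qquad\|\mathcal R\sS'-\sS\|\le\eta .
\end{equation}
These errors add under composition, and any two families are $2$-equivalent.

A family is \emph{decomposable} if some projection other than $0$ and $I$ commutes with all its members. It is an \emph{$n$-block family} if its members are simultaneously block diagonal with orthogonal blocks of dimension at most $n$. The number of blocks is unrestricted.

Fix a measurement $F_0=I_A/2,F_1,\dots,F_m$ whose effects span $\cL(\cH_A)$. Let $\sS_Y$ be the family with members $\Tr_A(F_a\rho_{AY})$. There are fixed operators $F'_a$ such that $H=\sum_aF'_a\otimes\Tr_A(F_aH)$ for every operator $H$ on $AY$. Hence every channel $\Lambda$ on $Y$ satisfies
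\begin{equation}\label{eq:IC}
 \|\Lambda\sS_Y-\sS_Y\|\le\|(\id\otimes\Lambda)(\rho_{AY})-\rho_{AY}\|_1\lesssim\|\Lambda\sS_Y-\sS_Y\| .
\end{equation}
Under \eqref{eq:hyp} we therefore have channels $\mathcal R_R:R\to Y$ with
\begin{equation}\label{eq:rec}
 \|\mathcal R_R\Tr_Z\sS_Y-\sS_Y\|\le2\sqrt\epsilon\qquad(R=BD,CD).
\end{equation}

\subsection{Transition operators}
The \emph{transition operators} of a family are $z_a:=\rho_a^{1/2}\sigma^{-1/2}$, with the inverse taken on the support. The sum $\sum_az_a^*z_a$ is the support projection of $\sigma$, and
\begin{equation}\label{eq:z}
 z_a\sigma^{1/2}=\rho_a^{1/2}=\sigma^{1/2}z_a^*,\qquad\sum_az_a\sigma z_a^*=\sigma .
\end{equation}
For a faithful family, $z_0=I/\sqrt2$. The next lemma is a form of the Koashi--Imoto decomposition.

\begin{lemma}\label{lem:algebra}
Let $\sS$ be faithful, and let $\mathcal A$ be the span of all products of the $z_a$. There are a decomposition $\cH=\bigoplus_jL_j\otimes E_j$ and states $\tau_j$ such that
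\[
 \mathcal A=\bigoplus_j\cL(L_j)\otimes I_{E_j},\qquad\rho_a=\bigoplus_j\rho_{a,j}\otimes\tau_j .
\]
If $\sS$ is indecomposable, then only scalars satisfy $\sum_az_a^*xz_a=x$, and $\sigma$ is the only state satisfying $\sum_az_axz_a^*=x$.
\end{lemma}
\begin{proof}
Let operators act by left multiplication on the Hilbert--Schmidt space, and let $Q$ project onto $\mathcal A^\perp$. Invariance of $\mathcal A$ gives $Qz_a=Qz_aQ$, so $\sum_az_a^*Qz_a\le Q$. By \eqref{eq:z}, both sides have the same trace against left multiplication by $\sigma$, which is positive definite. They are therefore equal, and $(I-Q)z_aQ=0$. Thus $\mathcal A$ is invariant under $z_a^*$. It contains $I$, so it is a unital $*$-algebra.

Since $\sigma^{1/2}z_a^*\sigma^{-1/2}=z_a$, conjugation by $\sigma^{1/2}$ preserves $\mathcal A$. Its logarithm $\frac12[\ln\sigma,\cdot\,]$ then preserves $\mathcal A$ as well. Derivations of $\mathcal A$ are inner, so $\ln\sigma$ is a sum of self-adjoint elements of $\mathcal A$ and of its commutant. This gives the stated form for $\sigma$, and hence for $\rho_a=z_a\sigma z_a^*$.

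If $\sS$ is indecomposable, it follows that $\mathcal A=\cL(\cH)$. For a Hermitian $x$ with $\sum_az_a^*xz_a=x$, expanding the squares gives $\sum_a\|[x,z_a]\sigma^{1/2}\|_2^2=0$. Thus $x$ is scalar. A linear map and its adjoint have fixed spaces of equal dimension, which proves the last assertion.
\end{proof}

For a word $w=(a_1,\dots,a_k)$ put $z_w=z_{a_k}\cdots z_{a_1}$ and $\psi_w=z_w\sigma^{1/2}$. With registers $X=X_1\cdots X_k$, each of dimension $m+1$, define
\[
 \mathbf z_k=\sum_{|w|=k}|w\rangle_X\otimes z_w,\qquad
 \omega_k(\sS)=\mathbf z_k\sigma\mathbf z_k^*,\qquad
 \Theta_k=\sum_{|w|=k}|\psi_w\rangle\langle\psi_w| .
\]
The state $\Theta_k$ acts on the Hilbert--Schmidt space. It has the same nonzero eigenvalues as the $X$ marginal of $\omega_k(\sS)$.

By \eqref{eq:z}, $\psi_w^*=\psi_{\bar w}$, where $\bar w$ is the reversed word. Hence $\Theta_k$ commutes with $y\mapsto y^*$, and it has an orthonormal eigenbasis consisting of Hermitian operators. We put
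\[
 f(\sS):=\text{the $(N+1)$-st largest eigenvalue of }\Theta_N ,
\]
with the value $0$ if there are fewer than $N+1$ eigenvalues.

\subsection{Nearly reversible channels}
\begin{lemma}\label{lem:reverse}
Assume \eqref{eq:equiv}, and let $V$ be a Stinespring isometry of $\mathcal T$. Let $z'_a$ be the transition operators of $\sS'$. Then
\begin{align}
 \sum_a\|(z'_aV-Vz_a)\sigma^{1/2}\|_2^2&\lesssim\eta^{1/4},\label{eq:intertwine}\\
 \|(\id\otimes\mathcal T)(\omega_k(\sS))-\omega_k(\sS')\|_1&\lesssim k\eta^{1/8}.\label{eq:window}
\end{align}
In particular, $|f(\sS)-f(\sS')|\lesssim\eta^{1/8}$.
\end{lemma}
\begin{proof}
We may assume $\eta\le1$. Use tildes for the family $\mathcal T\sS$. On operators $x$ on the support of $\tilde\sigma$, define the Hilbert--Schmidt isometry $\mathcal W(x\tilde\sigma^{1/2})=xV\sigma^{1/2}$. Define positive operators on its domain and its target by
\[
 \tilde\Delta_a(y)=\tilde\rho_ay\tilde\sigma^{-1},\qquad
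 \Delta_a(y)=V\rho_aV^*y\sigma^{-1}.
\]
For $y=x\tilde\sigma^{1/2}$,
\[
 \langle\mathcal Wy,\Delta_a\mathcal Wy\rangle\le\|\rho_a^{1/2}V^*x\|_2^2=\Tr(\tilde\rho_axx^*)=\langle y,\tilde\Delta_ay\rangle .
\]
Operator concavity and monotonicity of the square root give
\[
 0\le H_a:=\tilde\Delta_a^{1/2}-\mathcal W^*\Delta_a^{1/2}\mathcal W\le\tilde\Delta_a^{1/2}.
\]
Put $\xi=\tilde\sigma^{1/2}$, $\xi_a=\tilde\rho_a^{1/2}$ and $\alpha(\sS)=\sum_a\Tr(\rho_a^{1/2}\sigma^{1/2})$. Then $\sum_a\langle\xi,H_a\xi\rangle=\alpha(\mathcal T\sS)-\alpha(\sS)$. This calculation applies to any channel, so no channel decreases $\alpha$. By \eqref{eq:PS},
\[
 \sum_a\langle\xi,H_a\xi\rangle\le\alpha(\mathcal R\mathcal T\sS)-\alpha(\sS)\lesssim\eta^{1/2}.
\]

We have $\mathcal W\xi_a=\tilde z_aV\sigma^{1/2}$ and $\Delta_a^{1/2}\mathcal W\xi=Vz_a\sigma^{1/2}$. Both have squared norm $\Tr\rho_a=\langle\xi_a,\tilde\Delta_a^{1/2}\xi\rangle$. Therefore
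\[
 \|(\tilde z_aV-Vz_a)\sigma^{1/2}\|_2^2=2\operatorname{Re}\langle\xi_a,H_a\xi\rangle
 \le2\langle\xi_a,H_a\xi_a\rangle^{1/2}\langle\xi,H_a\xi\rangle^{1/2}.
\]
Here $\langle\xi_a,H_a\xi_a\rangle\le\Tr(\tilde\rho_a\tilde z_a)\le1$. This proves \eqref{eq:intertwine} with $\tilde z_a$ in place of $z'_a$. The replacement costs $O(\eta)$, by \eqref{eq:PS} and the identity
\[
 (z'_a-\tilde z_a)\tilde\sigma^{1/2}=z'_a\bigl(\tilde\sigma^{1/2}-(\sigma')^{1/2}\bigr)+(\rho'_a)^{1/2}-\tilde\rho_a^{1/2}.
\]

For \eqref{eq:window}, write
\[
 \mathbf z'_kV-V\mathbf z_k=\sum_{i=1}^k\mathbf z'_{k-i}(\mathbf z'_1V-V\mathbf z_1)\mathbf z_{i-1}.
\]
Since $\Tr_X\omega_{i-1}(\sS)=\sigma$, each term applied to $\sigma^{1/2}$ has Hilbert--Schmidt norm $O(\eta^{1/8})$. Now apply \eqref{eq:holder}, trace out the environment, and use $\|\tilde\sigma-\sigma'\|_1\le\eta$. Comparing the $X$ marginals for $k=N$ gives the estimate for $f$.
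\end{proof}

\section{Common sufficient algebra and its stability}\label{sec:main}
\subsection{Stable common sufficient algebra}
\begin{theorem}[Stable common sufficient algebra]\label{thm:main}
For all positive integers $d_A$ and $d$ there are $\kappa,\gamma>0$ with the following property. Let $\rho_{ABCD}$ be a finite-dimensional state with $\dim\cH_A=d_A$ and $\dim\cH_D=d$. Suppose it satisfies \eqref{eq:hyp} with $0\le\epsilon\le1$, and put $\delta=\kappa\epsilon^\gamma$. Then there are a finite set $J$, an algebra
\[
 \cM=\bigoplus_{j\in J}M_{n_j},\qquad n_j\le d,
\]
and unital $*$-homomorphisms $\pi_R:\cM\to\cL(\cH_R)$ for $R=BD,CD$, such that the following hold.
\begin{enumerate}
\item For every $x\in\cM$,
\begin{equation}\label{eq:agree}
 \bigl\|\bigl(\pi_{BD}(x)\otimes I_C-I_B\otimes\pi_{CD}(x)\bigr)\rho_Y^{1/2}\bigr\|_2\le\delta\|x\| .
\end{equation}
\item For each $R$ there is a conditional expectation $\mathbb E_R$ of $\cL(\cH_Y)$ onto $\pi_R(\cM)\otimes I_Z$ with
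\begin{equation}\label{eq:suff}
 \|(\id_A\otimes\mathbb E_R^*)(\rho_{ABCD})-\rho_{ABCD}\|_1\le\delta .
\end{equation}
\end{enumerate}
If $\epsilon>0$, one can take $|J|\le\kappa/\epsilon$.
\end{theorem}

The maps $\pi_R$ need not be injective. By \eqref{eq:agree}, the summands annihilated by one of them have total probability at most $\delta^2$ under the other.

We first replace $\sS_Y$ by a $d$-block family (Proposition~\ref{prop:blocks}). We then group its blocks into an algebra that is nearly fixed by every channel nearly preserving the family (Proposition~\ref{prop:group}). Finally we represent this algebra on the two regions.

\subsection{Reduction to blocks of dimension at most $d$}
\begin{lemma}\label{lem:rank}
Let $\sS$ be a family on $BD$, and put $\omega=\omega_N(\sS)$. Then
\[
 f(\sS)\lesssim\|\omega_{XB}-\omega_X\otimes\omega_B\|_1 .
\]
\end{lemma}
\begin{proof}
Call the norm on the right $\eta$, and put $r=N+1$. Take a Schmidt decomposition
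$\mathbf z_N\sigma^{1/2}=\sum_i\sqrt{\lambda_i}\,|e_i\rangle\otimes\phi_i$
in which the $\lambda_i$ decrease and the $\phi_i$ are orthonormal Hermitian eigenvectors of $\Theta_N$. We may assume $\lambda_r=f(\sS)>0$.

Map $X$ to an $r$-dimensional register $X'$ by $F=\sum_{i\le r}(r\lambda_i)^{-1/2}|i\rangle\langle e_i|$. Then $\nu:=F\omega F^*=\Phi\Phi^*$ is a state, where $\Phi=r^{-1/2}\sum_{i\le r}|i\rangle\otimes\phi_i$. Because the $\phi_i$ are Hermitian,
\[
 \nu_{BD}=\frac1r\sum_{i\le r}\phi_i^2=\Phi^*\Phi .
\]
Thus $S(X'|BD)_\nu=0$, and
\[
 S(X'|B)_\nu=I(X';D\mid B)_\nu\le2\log d=\log N .
\]
On the other hand, $\|\nu_{X'B}-(I/r)\otimes\omega_B\|_1\le\|F\|^2\eta=\eta/(r\lambda_r)$, and this product state has conditional entropy $\log(N+1)$. By \eqref{eq:AFW}, $\eta/(r\lambda_r)$ is at least a positive constant depending only on $d$.
\end{proof}

\begin{lemma}\label{lem:compress}
There is $\gamma_1>0$ such that every family $\sS$, on a space of any finite dimension, is $O(f(\sS)^{\gamma_1})$-equivalent to a $d$-block family.
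\end{lemma}
\begin{proof}
Restrict $\sS$ to the support of $\sigma$. Suppose first that $f(\sS)=0$. The ranges of $\Theta_0,\dots,\Theta_N$ are nested, because $z_0=I/\sqrt2$. Their dimensions lie between $1$ and $N$, so two consecutive ranges coincide. This common range is invariant under all $z_a$, and it therefore equals $\mathcal A\sigma^{1/2}$. Hence $\dim\mathcal A\le d^2$. Diagonalizing the states $\tau_j$ in Lemma~\ref{lem:algebra} shows that
\begin{equation}\label{eq:zero}
 \text{every family with $f=0$ is a $d$-block family.}
\end{equation}
Now let $f(\sS)>0$, and put $\beta=7f(\sS)^{1/N}$. We may assume $\beta\le1$.

\emph{An almost invariant subspace.} We build increasing projections $P_r$ of rank $r$ on the Hilbert--Schmidt space such that $\Theta_{r-1}\ge(\beta/6)^{r-1}P_r$. Start with $P_1=\Theta_0$. Suppose some unit vector $v$ in the range of $P_r$ and some $a$ give $y=z_av$ with $\|(I-P_r)y\|^2\ge\beta$. Necessarily $a\ne0$. Adjoin $y$ to the range to obtain $P_{r+1}$. Then
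\[
 P_{r+1}\le P_r+\frac2\beta\bigl(|y\rangle\langle y|+P_r\bigr)
 \le\frac6\beta\Bigl(\frac12P_r+|y\rangle\langle y|\Bigr)
 \le\frac6\beta\sum_{a'}z_{a'}P_rz_{a'}^* .
\]
Since $\Theta_r=\sum_az_a\Theta_{r-1}z_a^*$, the required inequality persists.

The construction cannot reach $P_{N+1}$, because $(\beta/6)^N>f(\sS)$. It therefore stops at a projection $P$ of rank at most $N$ which fixes $\sigma^{1/2}$ and satisfies $\|(I-P)\mathbf z_1P\|^2\le m\beta$. Induction on $k$ gives $\|(I-P)\mathbf z_k\sigma^{1/2}\|_2\le k\sqrt{m\beta}$. For $k=\lceil\beta^{-1/3}\rceil$, we obtain
\begin{equation}\label{eq:tail}
 \Tr(I-P)\Theta_k\le mk^2\beta\lesssim1/k .
\end{equation}

\emph{Compression to dimension $N$.} Let $s_l$ be the entropy of $\Theta_l$. By \eqref{eq:z}, this is the entropy of any $l$ consecutive registers $X_i$. Strong subadditivity makes $s_l$ concave in $l$, and $s_0=0$. By \eqref{eq:tail},
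\[
 s_k\le1+\log N+O(1/k)\,k\log(m+1)\lesssim1 .
\]
The states $\omega_k(\sS)$ and $\omega_{k+1}(\sS)$ both have entropy $S(\sigma)$. Hence, in the state $\omega_{k+1}(\sS)$,
\[
 I(X_1;\cH\mid X_2\cdots X_{k+1})=s_{k+1}-s_k\le s_k/k\lesssim1/k .
\]
The diagonal blocks of this state on $X_1$ are $\mathbf z_k\rho_a\mathbf z_k^*$. Apply the recovery theorem and then invert the isometry $\mathbf z_k$. This shows that $\sS$ is $O(k^{-1/2})$-equivalent to the family $(\Tr_{\cH}\mathbf z_k\rho_a\mathbf z_k^*)_a$.

By \eqref{eq:tail}, the reference state of the latter family has weight $O(1/k)$ outside a subspace of dimension at most $N$. Project onto this subspace, and replace the rejected part by a fixed state in it. By \eqref{eq:holder}, $\sS$ is then $O(k^{-1/2})$-equivalent to some $\sT\in\mathcal X_N$.

\emph{Splitting into blocks.} Lemma~\ref{lem:reverse} gives $f(\sT)\le f(\sS)+O(k^{-1/16})$. It also shows that $f$ is continuous on $\mathcal X_N$. Moreover, $f$ is semialgebraic, because square roots, generalized inverses and ordered eigenvalues are. The \L ojasiewicz inequality on $\mathcal X_N$ bounds the distance from $\sT$ to $\{f=0\}$ by a constant times a positive power of $f(\sT)$. Since $1/k\lesssim f(\sS)^{1/(3N)}$, the lemma follows from \eqref{eq:zero}.
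\end{proof}

\begin{proposition}\label{prop:blocks}
There is $\gamma_2>0$ such that, under \eqref{eq:hyp} with $0<\epsilon\le1$, the family $\sS_Y$ is $O(\epsilon^{\gamma_2})$-equivalent to a $d$-block family.
\end{proposition}
\begin{proof}
Let $X=X_1\cdots X_N$. Its dimension depends only on $d_A$ and $d$. For every Hermitian $H$ on $XB$ there is a two-outcome measurement channel $\mathcal P$ on $B$ with
\begin{equation}\label{eq:measure}
 \|H\|_1\lesssim\|(\id\otimes\mathcal P)(H)\|_1 .
\end{equation}
To see this, expand $H=\sum_sG_s\otimes H_s$ in an orthonormal Hermitian basis $\{G_s\}$ on $X$. Choose $s$ maximizing $\|H_s\|_1$, and measure the sign of $H_s$. Testing against $G_s$ times the outcome bounds the norm on the right below by $\|H_s\|_1$.

We define channels $\mathcal I_i:Y\to YJ_i$ with classical records $J_i$. Let $\mathcal I_0$ be the identity, with a trivial record. Given $\mathcal I_i$, write
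\[
 (\id\otimes\mathcal I_i)(\omega_N(\sS_Y))=\sum_\zeta p_\zeta\,\nu^\zeta_{XY}\otimes|\zeta\rangle\langle\zeta|,
 \qquad H^\zeta=\nu^\zeta_{XB}-\nu^\zeta_X\otimes\nu^\zeta_B .
\]
To obtain $\mathcal I_{i+1}$, apply $\mathcal I_i$ and measure $B$ as in \eqref{eq:measure} for $H^\zeta$. Append the outcome to the record, discard $B$, and apply $\mathcal R_{CD}$. The chain rule and Pinsker's inequality give
\[
 \sum_\zeta p_\zeta\|H^\zeta\|_1^2\lesssim I(X;J_{i+1})-I(X;J_i).
\]
These mutual informations are at most $N\log(m+1)$. Put $n=\lceil\epsilon^{-1/4}\rceil$. Then some $i<n$ satisfies $\sum_\zeta p_\zeta\|H^\zeta\|_1\lesssim n^{-1/2}$. Fix this $i$, and put
\[
 \sT=\Tr_C\mathcal I_i\sS_Y=\bigoplus_\zeta p_\zeta\sT_\zeta .
\]
Each $\sT_\zeta$ is a family on $BD$.

If the record is discarded, $\mathcal I_i$ becomes $(\mathcal R_{CD}\Tr_B)^i$. By \eqref{eq:rec}, the channel $\mathcal R_{BD}\Tr_{J_i}$ therefore returns $\sT$ to $\sS_Y$ with error at most $2n\sqrt\epsilon\le4\epsilon^{1/4}$. Now \eqref{eq:window} gives
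\[
 \sum_\zeta p_\zeta\|\nu^\zeta_{XBD}-\omega_N(\sT_\zeta)\|_1\lesssim\epsilon^{1/32}.
\]
Together with the choice of $i$ and Lemma~\ref{lem:rank}, this yields $\sum_\zeta p_\zeta f(\sT_\zeta)\lesssim\epsilon^{1/32}$. Apply the channels of Lemma~\ref{lem:compress} conditionally on $\zeta$. By concavity, their total error is $O(\epsilon^{\gamma_1/32})$. The resulting direct sum is a $d$-block family.
\end{proof}

\subsection{Grouping the blocks}
For $\sT\in\mathcal X_n$ with $n\ge2$, let $g(\sT)$ be its distance from the decomposable families in $\mathcal X_n$. For $n=1$, put $g=1$. The function $g$ is semialgebraic, and it is $1$-Lipschitz for the pseudometric
\[
 \dist(\sT,\sT')=\min_{U\text{ unitary}}\|U\sT U^*-\sT'\| .
\]
If $g(\sT)>0$, then $\sT$ is indecomposable, and hence faithful.

\begin{lemma}\label{lem:rigid}
There is $\theta\in(0,1]$ such that the following hold for $1\le n'\le n\le d$.
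\begin{enumerate}
\item For $\sT\in\mathcal X_n$ and a unitary $U$,
\begin{equation}\label{eq:rigid1}
 g(\sT)\min_{c\in\mathbb C}\|U-cI\|\lesssim\|U\sT U^*-\sT\|^\theta .
\end{equation}
\item Let $\sT\in\mathcal X_n$ and $\sT'\in\mathcal X_{n'}$ be faithful, and let $K:\mathbb C^n\to\mathbb C^{n'}$ satisfy $\|K\|=1$. Put
\[
 b=\sum_a\|(z'_aK-Kz_a)\sigma^{1/2}\|_2^2,\qquad
 e=\min_{U\text{ unitary}}\bigl(\|K-U\|+\|U\sT U^*-\sT'\|\bigr),
\]
with $e=1$ if $n'<n$. Then
\begin{equation}\label{eq:rigid2}
 g(\sT)\,e\lesssim b^\theta .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
A unitary commuting with an indecomposable family is scalar. Thus \eqref{eq:rigid1} follows from the \L ojasiewicz inequality.

For \eqref{eq:rigid2}, allow nonfaithful families. Treat the $z_a$ as additional variables subject to $z_a\sigma^{1/2}=\rho_a^{1/2}$ and $\sum_az_a^*z_a=I$, and treat the $z'_a$ in the same way. The resulting parameter set is compact and semialgebraic. The functions $b$ and $g(\sT)e$ are continuous and semialgebraic on it.

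Suppose $b=0$ and $g(\sT)>0$. Then $\sigma>0$ and $z'_aK=Kz_a$, so $K^*K=\sum_az_a^*K^*Kz_a$. Lemma~\ref{lem:algebra} gives $K^*K=I$. Thus $n'=n$ and $K$ is unitary. The state $K^*\sigma'K$ is fixed by $x\mapsto\sum_az_axz_a^*$, so it equals $\sigma$. It follows that $\rho'_a=K\rho_aK^*$ and $e=0$. The \L ojasiewicz inequality now applies. We take the smallest of the finitely many exponents.
\end{proof}

\begin{proposition}\label{prop:group}
For $1\le n\le d$ there is $\gamma_3>0$ with the following property. Let $\sT$ be an $n$-block family on $\cH$ with reference state $\sigma$, and let $\eta>0$. There are a decomposition $\cH=\bigoplus_jL_j\otimes E_j$, with $O(1+1/\eta)$ summands and $\dim L_j\le n$, and a family $\hat\sT$ with
\begin{equation}\label{eq:hat}
 \hat\rho_a=\bigoplus_jp_j\,\rho_{a,j}\otimes\tau_j,\qquad\|\sT-\hat\sT\|\lesssim\eta^{\gamma_3}.
\end{equation}
Here $(p_j)$ is a probability distribution, $(\rho_{a,j})_a$ is a family on $L_j$, and $\tau_j$ is a state on $E_j$.

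These objects depend only on $\sT$ and $\eta$. If a channel $\Lambda$ on $\cH$ has Kraus operators $K_i$ and satisfies $\|\Lambda\sT-\sT\|\le\eta$, then there are $K_i^0\in\bigoplus_jI_{L_j}\otimes\cL(E_j)$ with
\begin{equation}\label{eq:kraus}
 \sum_i\|K_i\sigma^{1/2}-K_i^0\hat\sigma^{1/2}\|_2^2\lesssim\eta^{\gamma_3}.
\end{equation}
\end{proposition}
\begin{proof}
We use induction on $n$. If $\eta$ exceeds a fixed positive constant, take a single summand with $L=\mathbb C$, and put $\hat\rho_a=(\Tr\rho_a)\sigma$ and $K_i^0=0$. We may thus assume that $\eta$ is small.

We may also assume that $\sT$ is faithful. Indeed, mix it with weight $\eta$ with a family of scalar operators. This preserves the blocks and changes the tolerance to $5\eta$. By \eqref{eq:PS}, undoing the mixing costs $O(\eta)$ in the conclusions.

Write $\sT=\bigoplus_sq_s\sT_s$ on $\bigoplus_s\cH_s$, where $\sT_s$ has reference state $\sigma_s$. Let $c_1\ge1$ be a constant valid in \eqref{eq:rigid2}, and put $l=(m+1)n^2$. Define $r$, $G$ and $h$ by
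\[
 G=r^{\theta/2},\qquad h=r^{l+2},\qquad Gh=c_1\eta^{\theta/8}.
\]
For small $\eta$ we have $\eta^{1/8}\le h\le r\le G^2$ and $G<1/2$.

\emph{Choice of the groups.} Choose an $r$-net $\sQ_1,\dots,\sQ_M$ of $\mathcal X_n$ with $M\lesssim r^{-l}\le1/\eta$. Given $u\in[G,2G]$ and $v\in[r,2r]$, call an $n$-dimensional block $s$ \emph{borderline} if
\[
 |g(\sT_s)-u|\le h\quad\text{or}\quad|\dist(\sT_s,\sQ_j)-v|\le h\ \text{ for some }j .
\]
For uniformly random $u$ and $v$, a given block is borderline with probability at most $2h/G+2Mh/r\lesssim r$. Fix $u$ and $v$ for which the borderline blocks have total weight $O(r)$.

Call $s$ \emph{retained} if $\dim\cH_s=n$ and $g(\sT_s)>u$. Assign each retained block to the first $j$ with $\dist(\sT_s,\sQ_j)\le v$. Identify $\cH_s$ with $L_j=\mathbb C^n$ so that $\|\sT_s-\sQ_j\|\le2r$. The blocks assigned to $j$ then span $L_j\otimes E_j$, where $E_j$ has the orthonormal basis $\{|s\rangle\}$. On this space define $\hat\sT$ to be $\sQ_j\otimes\sum_sq_s|s\rangle\langle s|$. Empty groups are omitted. The total change is at most $2r$.

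\emph{Transitions from retained blocks.} Let $\Lambda$ be as in the statement, and let $K_{its}:\cH_s\to\cH_t$ be the nonzero components of its Kraus operators. The weights
\[
 \mu_{its}=q_s\|K_{its}\sigma_s^{1/2}\|_2^2\le q_s\|K_{its}\|^2
\]
form a probability distribution with $s$-marginal $(q_s)$. Let $b_{its}$ be the quantity $b$ of Lemma~\ref{lem:rigid} for $\sT_s$, $\sT_t$ and $K=K_{its}/\|K_{its}\|$. Apply \eqref{eq:intertwine} with $\sS=\sS'=\sT$, $\mathcal T=\Lambda$ and $\mathcal R=\id$. The transition operators are block diagonal, so
\[
 \sum_{i,t,s}\mu_{its}b_{its}\le\sum_{i,t,s}q_s\|K_{its}\|^2b_{its}\lesssim\eta^{1/4}.
\]
Call $(i,t,s)$ \emph{regular} if $s$ is retained, $s$ is not borderline, and $b_{its}\le\eta^{1/8}$. By Markov's inequality, the nonregular triples with retained $s$ have total weight $O(r)$.

For a regular triple, \eqref{eq:rigid2} gives $e\le h$. Hence $\dim\cH_t=n$, and some unitary $U$ satisfies $\|K-U\|\le h$ and $\|U\sT_sU^*-\sT_t\|\le h$. Since $s$ is not borderline, $t$ is retained and belongs to the same group $j$. In the chosen bases, $\|U\sT_sU^*-\sT_s\|\le5r$. By \eqref{eq:rigid1}, some scalar $c$ satisfies
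\[
 \|K-cI\|\lesssim h+r^\theta/G\lesssim G .
\]
Define the $(t,s)$ component of $K_i^0$ to be $c\|K_{its}\|\,I_{L_j}\otimes|t\rangle\langle s|$. By \eqref{eq:PS}, its contribution to \eqref{eq:kraus} is $O(r+G^2)\,q_s\|K_{its}\|^2$. Since $\|K-U\|\le1/2$, we have $q_s\|K_{its}\|^2\le4\mu_{its}$. The regular triples thus contribute $O(G^2)$ in total.

Set all other components of $K_i^0$ with retained $s$ to zero. Their contribution equals their weight, which is $O(r)$. If every block is retained, the proof is complete. This is always the case for $n=1$.

\emph{The remaining blocks.} Let $P$ project onto the blocks that are not retained, and put $\bar q=\Tr P\sigma>0$. The total weight of transitions from retained blocks to the others is $O(r)$. The weight in the opposite direction differs from it by $|\Tr P(\Lambda\sigma-\sigma)|\le\eta$. It is therefore also $O(r)$, and we set $(I-P)K_i^0P=0$ at this cost.

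Complete the operators $PK_iP$ to a channel $\Lambda'$ on $P\cH$ by adding the Kraus operator $(P-\sum_iPK_i^*PK_iP)^{1/2}$. The distance between $\Lambda'(P\sT P)$ and $P\sT P$ is at most $\eta$ plus the two transition weights. It is therefore $O(r)$.

Every remaining $n$-dimensional block has $g\le2G$. Replace each such block by a nearest decomposable family. This changes $P\sT P$ by at most $2G$, and the result is $\bar q\,\sT''$ for an $(n-1)$-block family $\sT''$. For a fixed constant $c_2\ge1$,
\[
 \|\Lambda'\sT''-\sT''\|\le c_2G/\bar q .
\]
Neither $\sT''$ nor this tolerance depends on $\Lambda$. Apply the induction hypothesis, with exponent $\gamma'\le1$. It defines the remaining summands, the restriction of $\hat\sT$ to $P\cH$, and the operators $PK_i^0P$.

After multiplication by $\bar q$, both inductive errors are $O(\bar q(G/\bar q)^{\gamma'})=O(G^{\gamma'})$. Returning from $\bar q\,\sT''$ to $P\sT P$ costs $O(G)$, by \eqref{eq:PS}. The new tolerance is at least $\eta$, so $O(1+1/\eta)$ summands are added. Since $G$ is a constant times a positive power of $\eta$, the induction is complete.
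\end{proof}

\subsection{Representation on the two regions}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $\epsilon>0$. Proposition~\ref{prop:blocks} gives a $d$-block family $\sT$ on a space $\cH$. It also gives channels $\mathcal C:Y\to\cH$ and $\mathcal D:\cH\to Y$ that interconvert $\sS_Y$ and $\sT$ with error $O(\epsilon^{\gamma_2})$. Choose Stinespring isometries
\[
 W:\cH\to\cH_Y\otimes\cK\ \text{ of }\mathcal D,\qquad
 V_R:\cH_R\to\cH\otimes\cK_R\ \text{ of }\mathcal C\mathcal R_R .
\]
Then $U_R=V_RW$ dilates the channel $\mathcal C\mathcal R_R\Tr_Z\mathcal D$ on $\cH$. By \eqref{eq:rec}, both of these channels move $\sT$ by at most some $\eta$ with $\epsilon\le\eta\lesssim\epsilon^{\gamma_2}$.

Apply Proposition~\ref{prop:group} with this $\eta$. Assemble the operators $K_i^0$ for each channel into an operator $U_R^0$ with the same domain and target as $U_R$. It maps block $j$ into block $j$ and acts as the identity on $L_j$. By \eqref{eq:hat}, \eqref{eq:kraus} and \eqref{eq:PS},
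\[
 \|\mathcal D\hat\sT-\sS_Y\|\le t,\qquad\|(U_R-U_R^0)\hat\sigma^{1/2}\|_2\le t\qquad(R=BD,CD),
\]
where $0<t\lesssim\epsilon^{\gamma_4}$ for some $\gamma_4>0$. We prove both conclusions with error $O(\sqrt t)$. If $t>1$, the algebra $\mathbb C$ suffices, so assume $t\le1$.

\emph{Removing small eigenvalues.} Write $\hat\sigma=\bigoplus_jp_j\sigma_j\otimes\tau_j$. Let $Q_j$ be the spectral projection of $\sigma_j$ for $[t,1]$, and put
\[
 Q=\bigoplus_jQ_j\otimes I,\qquad
 \Sigma=\bigoplus_jp_jQ_j\otimes\tau_j,\qquad
 \cM_0=\bigoplus_j\cL(Q_jL_j)\otimes I .
\]
Then $\Sigma$ commutes with $\cM_0$, and
\begin{equation}\label{eq:Sigma}
 t\Sigma\le\hat\sigma,\qquad Q\hat\sigma\le\Sigma,\qquad\Tr(I-Q)\hat\sigma\le dt .
\end{equation}
Write $\|y\|_\Sigma=\|y\Sigma^{1/2}\|_2$. The first inequality gives $\|U_R-U_R^0\|_\Sigma\le\sqrt t$.

\emph{Fitting the algebra into $\cH_R$.} Fix $R$ and put $P=V_RV_R^*$, a projection of rank $\dim\cH_R$. Since $PU_R=U_R$, we have $\|(I-P)U_R^0\|_\Sigma\le\sqrt t$. The operator
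\[
 \Xi=\Tr_{Z\cK}\bigl(U_R^0\Sigma U_R^{0*}\bigr)
\]
has the form $\bigoplus_jQ_j\otimes\xi_j$, with $\xi_j\ge0$ on $E_j\otimes\cK_R$. It satisfies $\Tr(I-P)\Xi\le t$. Hence its eigenvalues after the largest $\dim\cH_R$ sum to at most $t$.

Diagonalize the $\xi_j$. Each eigenvector $v$ gives a subspace $Q_jL_j\otimes\mathbb Cv$ of dimension at most $d$. Order these subspaces by decreasing eigenvalue. Keep the longest initial segment of total dimension at most $\dim\cH_R$, and let $\Pi$ project onto its span. Then $\Pi\le Q$, and $\Pi$ commutes with $\cM_0$. Each discarded subspace contributes at least one eigenvalue to the tail just bounded. Thus
\[
 \|(I-\Pi)U_R^0\|_\Sigma^2=\Tr(I-\Pi)\Xi\le dt .
\]

Because $\operatorname{rank}\Pi\le\dim\cH_R$, there is a polar decomposition $V_R^*\Pi=\Gamma_R(\Pi P\Pi)^{1/2}$ with $\Gamma_R^*\Gamma_R=\Pi$. The inequality $(1-\sqrt s)^2\le1-s$ on $[0,1]$ gives, for every vector $y$,
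\[
 \|(\Gamma_R-V_R^*)y\|\le\|(I-P)\Pi y\|+\|(I-\Pi)y\|\le\|(I-P)y\|+2\|(I-\Pi)y\| .
\]
Put $W_R=\Gamma_RU_R^0$. Since $V_R^*U_R=W$, the preceding bounds imply
\begin{equation}\label{eq:WR}
 \|W_R-W\|_\Sigma\lesssim\sqrt t .
\end{equation}

Now set $\cM=\cM_0\oplus\mathbb C$. This algebra does not depend on $R$. It has $O(1/\epsilon)$ summands, each of size at most $d$. Define
\[
 \pi_R(x\oplus c)=\Gamma_Rx\Gamma_R^*+c\,(I_R-\Gamma_R\Gamma_R^*).
\]
This is a unital $*$-homomorphism into $\cL(\cH_R)$. Since $x$ commutes with $\Pi$ and $xU_R^0=U_R^0x$,
\begin{equation}\label{eq:exactint}
 \pi_R(x\oplus c)W_R=W_Rx .
\end{equation}

\emph{Agreement.} Let $\|x\oplus c\|\le1$. As $x$ commutes with $\Sigma$, \eqref{eq:WR} and \eqref{eq:exactint} give $\|\pi_R(x\oplus c)W-Wx\|_\Sigma\lesssim\sqrt t$ for both regions. Hence $y=\pi_{BD}(x\oplus c)-\pi_{CD}(x\oplus c)$ satisfies $\|yW\|_\Sigma^2\lesssim t$. We also have $\|y\|\le2$ and $\|\rho_Y-\mathcal D(Q\hat\sigma)\|_1\le(d+1)t$. By \eqref{eq:Sigma},
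\[
 \Tr(\rho_Yy^*y)\le\|yW\|_\Sigma^2+4(d+1)t\lesssim t .
\]
This proves \eqref{eq:agree}.

\emph{Sufficiency.} Put $\rho_a^R=\Tr_{\cK}(W_RQ\hat\rho_aQW_R^*)$. We have $Q\hat\rho_aQ\le\Sigma$. By \eqref{eq:holder}, \eqref{eq:Sigma} and \eqref{eq:WR}, the operator $\rho_a^R$ is within $O(\sqrt t)$ of the $a$-th member of $\sS_Y$ in trace norm.

Decompose $\cH_Y$ according to the representation $\pi_R\otimes I_Z$. By \eqref{eq:exactint}, $W_RQ$ preserves the block index and acts as the identity on each $Q_jL_j$. Hence
\[
 \rho_a^R=\bigoplus_jp_j\,Q_j\rho_{a,j}Q_j\otimes\tau_j^R ,
\]
where the operators $\tau_j^R\ge0$ do not depend on $a$. Define $\mathbb E_R$ by \eqref{eq:CE}, using the normalization of $\tau_j^R$ where it is nonzero and arbitrary states in the other blocks. Then $\mathbb E_R^*$ fixes every $\rho_a^R$. It follows that $\|\mathbb E_R^*\sS_Y-\sS_Y\|\lesssim\sqrt t$, and \eqref{eq:IC} gives \eqref{eq:suff}.

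\emph{The case $\epsilon=0$.} Apply the result to the fixed state with positive tolerances tending to zero. Delete the summands annihilated by both homomorphisms. At most $\dim\cH_{BD}+\dim\cH_{CD}$ summands remain, so only finitely many algebras occur. Along a subsequence, $\cM$ is fixed and the maps $\pi_R$ and $\mathbb E_R$ converge. Their limits are unital $*$-homomorphisms and conditional expectations onto the images. They satisfy both conclusions with $\delta=0$.
\end{proof}

\section{Applications to double Markov conditions}\label{sec:app}
\subsection{The exact algebra and sufficient subsystems}\label{sec:exact}
Let $P_Y$ and $P_R$ be the support projections of $\rho_Y$ and $\rho_R$. For an effect $F$ on $A$ of positive probability, let $\tilde\rho_{Y|F}$ be the average of $\rho_Y$ and the conditional state given $F$. The minimal sufficient algebra $\cM_{\rm com}$ on $Y$ is generated by the cocycles $\tilde\rho_{Y|F}^{\,it}\rho_Y^{-it}$, and the same description holds on each region. See \cite[Theorem~1]{JP} and \cite[Lemmas~2 and~3]{HZ2}.

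The first assertion below is due to Hayashi and Zhao. We derive it to show how Theorem~\ref{thm:main} contains it.

\begin{proposition}[cf.\ {\cite[Theorems~1 and~2]{HZ2}}]\label{prop:exact}
Assume \eqref{eq:hyp} with $\epsilon=0$. For each $R$, the map $x\mapsto P_Y(x\otimes I_Z)P_Y$ is a $*$-isomorphism from the minimal sufficient algebra on $R$ onto $\cM_{\rm com}$. Moreover, every simple summand of $\cM_{\rm com}$ has size at most $d$. Consequently, the three equivalent assertions a)--c) of \cite[Theorem~2]{HZ2} always hold.
\end{proposition}
\begin{proof}
By \eqref{eq:suff} and \eqref{eq:CE}, in the decomposition defined by $\pi_R$,
\begin{equation}\label{eq:exactform}
 \rho_{AY}=\bigoplus_j\rho_{AL_j}\otimes\tau_j^R ,
\end{equation}
where the $\rho_{AL_j}$ are subnormalized. By \eqref{eq:agree}, $\pi_{BD}(x)P_Y=\pi_{CD}(x)P_Y$. Hence the operators $\rho_{AL_j}$ do not depend on $R$.

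Cut $\cM$ down to the supports of the $\rho_{L_j}$. On this corner, $x\mapsto\pi_R(x)P_R$ and $x\mapsto\pi_R(x)P_Y$ are faithful representations, and compression by $P_Y$ sends the first to the second. The states $\tau_j^R$ and their marginals cancel in the cocycles. Thus all three minimal sufficient algebras are images of one subalgebra of the corner, namely the one generated by the cocycles of $\bigoplus_j\rho_{AL_j}$. This gives the isomorphisms.

Every simple summand of this subalgebra embeds in some $M_{n_j}$, so its size is at most $d$. This is assertion c) of \cite[Theorem~2]{HZ2}.
\end{proof}

For $0<\epsilon\le1$, formula \eqref{eq:CE} factors $\mathbb E_R^*$ into two steps. The first discards $Z$, measures $j$ on $R$, and keeps $L_j$. The second prepares the remaining factor. Thus either region can be compressed to a classical register with at most $\kappa/\epsilon$ values and a quantum system of dimension $d$. The state $\rho_{ABCD}$ is recovered from this output with error $\delta$.

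The same factorization gives a converse. If \eqref{eq:suff} holds with $\delta\le2$, then data processing and \eqref{eq:AFW} give
\[
 I(A;Z\mid R)_\rho\le\delta\log d_A+\varphi(\delta/2).
\]
For fixed $d_A$ and $d$, Theorem~\ref{thm:main} therefore characterizes approximate double Markovity up to a power of the error.

\subsection{A counterexample to approximation by exact states}\label{sec:counter}
Let $A$ be a qubit and $D$ a qutrit. For $n\ge1$, let $B$ and $C$ have orthonormal bases indexed by the binary strings of length at most $n$. Writing $xb$ for concatenation, define
\begin{align*}
 |\psi_0\rangle&=\frac1{\sqrt n}\sum_{k=0}^{n-1}2^{-k/2}\sum_{x\in\{0,1\}^k}|x\rangle_B|x\rangle_C|2\rangle_D,\\
 |\psi_1\rangle&=\frac1{\sqrt n}\sum_{k=0}^{n-1}2^{-(k+1)/2}\sum_{x\in\{0,1\}^k}\sum_{b=0}^1|xb\rangle_B|x\rangle_C|b\rangle_D .
\end{align*}
Let $\rho=|\Psi\rangle\langle\Psi|$, where $|\Psi\rangle=(|0\rangle_A|\psi_0\rangle+|1\rangle_A|\psi_1\rangle)/\sqrt2$.

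\begin{proposition}\label{prop:counter}
This state has $I(A;C\mid BD)=0$ and $I(A;B\mid CD)=1/n$. Every state $\rho'$ for which both quantities vanish satisfies $\|\rho-\rho'\|_1>1/30$. This remains true if $B$ and $C$ are embedded in larger finite-dimensional spaces.
\end{proposition}
\begin{proof}
Let $u_k$ be the uniform mixture of the strings of length $k$. The $C$ marginals of $\psi_0$ and $\psi_1$, and the $B$ marginal of $\psi_0$, all equal $\frac1n\sum_{k=0}^{n-1}u_k$. The $B$ marginal of $\psi_1$ is $\frac1n\sum_{k=1}^nu_k$.

The two vectors have orthogonal supports on $D$, so $\rho_{AB}$ and $\rho_{AC}$ are classical on $A$. Hence $I(A;C)=0$. The system $B$ reveals $A$ with probability $1/n$ and otherwise gives no information, so $I(A;B)=1/n$. By purity, these two quantities equal $I(A;C\mid BD)$ and $I(A;B\mid CD)$, respectively. A pure state of $BCD$ has $S(D|B)=S(C)-S(B)$, and so
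\begin{equation}\label{eq:gap}
 S(D|B)_{\psi_0}=0,\qquad S(D|B)_{\psi_1}=-1 .
\end{equation}

Suppose an exactly double Markov state $\rho'$ satisfies $\|\rho-\rho'\|_1\le c=1/30$. Write it as in \eqref{eq:exactform} for $R=BD$. Its largest eigenvalue is at least $1-c/2$, and it has a corresponding unit eigenvector $\Psi'=\chi_{AL_j}\otimes v$. The projection onto $\Psi'$ is within $c$ of $\rho'$ in trace norm, and hence within $2c$ of $\rho$. Thus $\Psi$ is within $c$ of the line through $\Psi'$.

For $s=0,1$, it follows that $\psi_s$ is within $\sqrt2c$ of the line through $\langle s|_A\Psi'$. In particular, this vector is nonzero. Let $\psi'_s$ be its normalization. Then
\[
 \tfrac12\bigl\||\psi_s\rangle\langle\psi_s|-|\psi'_s\rangle\langle\psi'_s|\bigr\|_1\le\sqrt2c<1/20 .
\]

Both vectors $\psi'_s$ lie in $L_j\otimes v$ and in the support of $\rho'_Y$. Some unitary $u\in\cM$ therefore satisfies
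\[
 \psi'_1=\pi_{BD}(u)\psi'_0=\pi_{CD}(u)\psi'_0 ,
\]
where the second equality follows from \eqref{eq:agree}. So $\psi'_0$ and $\psi'_1$ have the same $C$ marginal and the same $B$ marginal. They thus have the same value of $S(D|B)$. By \eqref{eq:AFW}, this value differs from each value in \eqref{eq:gap} by at most $\frac1{10}\log3+\varphi(1/20)<0.45$. This is a contradiction.
\end{proof}

\subsection{Tripartite approximate double Markovity}
When $D$ is trivial, the two representations commute and this obstruction disappears. We obtain a stable version of \cite[Theorem~1]{HZ1}.

\begin{proposition}\label{prop:tri}
Let $I(A;C\mid B)_\rho\le\epsilon$ and $I(A;B\mid C)_\rho\le\epsilon$, with $\epsilon\le1$. Let $\delta$ be as in Theorem~\ref{thm:main} for $d=1$. Then there is a state $\rho'$ on the same space with
\[
 I(A;C\mid B)_{\rho'}=I(A;B\mid C)_{\rho'}=0,\qquad\|\rho-\rho'\|_1\le3\sqrt\delta .
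\]
\end{proposition}
\begin{proof}
We may assume $\delta<1$. The algebra $\cM$ is commutative. The images of its minimal projections are projective measurements $\{P_j\}$ on $B$ and $\{Q_j\}$ on $C$. Put $\Pi=\sum_jP_j\otimes Q_j$. Average the square of \eqref{eq:agree} over all elements with entries $\pm1$. This gives $2\Tr[\rho(I-\Pi)]\le\delta^2$.

The state $\bar\rho=(\id\otimes\mathbb E_B^*)(\rho)$ has the form $\sum_jp_j\rho_{A|j}\otimes\tau_j$, where $\tau_j$ is supported in $P_j\otimes I_C$. By \eqref{eq:suff}, $\Tr[\bar\rho(I-\Pi)]\le\delta$. Let $\rho'$ be the normalization of $\Pi\bar\rho\Pi$. Comparing purifications gives $\|\rho'-\bar\rho\|_1\le2\sqrt\delta$, and hence $\|\rho'-\rho\|_1\le3\sqrt\delta$.

In $\rho'$, each of $B$ and $C$ determines $j$, and $A$ is independent of $BC$ given $j$. Therefore $I(A;B)=I(A;C)=I(A;BC)$, and both conditional mutual informations vanish.
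\end{proof}

\section{Discussion}
For fixed dimensions of $A$ and $D$, a common sufficient algebra survives small violations of the double Markov conditions, however large $B$ and $C$ are. Its multiplication, its location on the two regions, and the bound on its blocks remain exact. Agreement and sufficiency acquire an error that is a power of $\epsilon$. For $\epsilon>0$ the algebra depends on a choice of thresholds, and we make no claim of uniqueness or minimality.

The exponent $\gamma$ comes from the \L ojasiewicz inequality and an induction on the block size, and it is not explicit. We do not know its best value, or whether it can be chosen independently of $d_A$ and $d$.

Stability of the algebra is also different from stability of the state. Uniform approximation by exactly double Markov states holds for $d=1$ and fixed $d_A$. It fails for $d=3$, even with a qubit $A$. The case $d=2$ remains open.

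\end{document}
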